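\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\EXP{\mathbb{E}}
\def\Null{\mathrm{Null}}
\def\Col{\mathrm{Col}}
\def\Eg{E_{\mathrm{gen}}}
\def\Ef{E^{(1)}_{\mathrm{gen}}}

\title{Inverse-Free Derivation of the Generalization Error of Cycle-Space Attack Detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cycle-space detectors protect power system state estimation by learning null vectors of the transposed measurement Jacobian from noisy data. Li et al.\ showed that, to first order in the noise, a learned null vector has expected generalization error $\sigma^2(1+\mathrm{rank}(H)/(T-n))$ for $n$ buses and $T$ training samples. Their proof solves for the estimation error, computes its covariance, and quotes the mean of an inverse Wishart matrix. We give a proof with none of these steps. One inner product eliminates the estimation error from the test residual, and one rotation turns the variance of that residual into a ratio of two chi-squared variables. The proof is self-contained, inverts no matrix, and covers any rank. The same inner product shows that the formula is the true small-noise asymptote of the exact eigenvector estimator. We also complete the deduction that the Minimum Cycle Basis (MCB) is optimal.
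\end{abstract}

\section{Introduction}
\label{sec:intro}

Grid operators act on state estimates, and a false data injection attack corrupts the measurements behind those estimates. In the DC model, clean branch flows satisfy one linear constraint around each cycle of the network. The Cycle-Space Detector of Li, Xiao, Cohen, Elyashar, Weng, and Puzis~\cite{li2026cycle} learns these constraints from past data and raises an alarm when they are violated. Its noise floor is the expected squared residual of a learned constraint on a fresh, unattacked measurement. The main theorem of~\cite{li2026cycle}, Theorem~1, evaluates this generalization error to first order, and is used there to select the MCB.

The original proof obtains the estimation error as a pseudoinverse expression from a Lagrangian. It then finds the covariance of that error through a singular value decomposition and the inverse Wishart mean, and takes a trace. A later paper by Li, Cohen, and Puzis~\cite{li2026compact} expands the estimator to all orders. Its Proposition~5 states the same leading coefficient for the exact estimator, assuming that the expansion may be averaged.

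The formula also has a history in statistics. The first-order problem is a least-squares regression with Gaussian design, whose prediction error is classical; see Breiman and Freedman~\cite{breiman1983}. Recent derivations again use the inverse Wishart mean~\cite{rosset2017,duraisamy2021}. The shortest self-contained variant known to us evaluates the diagonal of the inverse Gram matrix by Schur complements, a standard calculation given, for example, in~\cite[Sec.~2.4]{yang2026}. The work closest to ours is that of Mourtada~\cite[Thm.~2]{mourtada2019}, who expresses the regression risk through the leverage of the test point. He derives this expression from the inverse Gram matrix by the Sherman--Morrison formula, and quotes the Gaussian value separately.

These derivations first solve for the estimator and then work to remove the resulting matrix inverse. We instead leave the estimator unsolved. We place the test sample beside the training samples and take a linear relation among their clean parts. This relation cancels the unknown estimation error and leaves a single scalar to average.

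Both devices in the proof are classical. Proposition~\ref{prop:residual} is a form of the leave-one-out residual identity of regression~\cite{allen1974,salkever1976}, which we prove directly. Trading a random subspace for a random direction is a technique of geometric sampling theory, used by Hotelling~\cite{hotelling1931} among others. Our contribution is the proof obtained by combining them, and its extension to the exact estimator. We do not claim the formula as new.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:compare} compares the available proofs, and Section~\ref{sec:conclusion} closes the paper. The whole proof of the main theorem is in Appendices~\ref{app:residual} and~\ref{app:main}. The remaining appendices treat consequences.

\section{Preliminaries}
\label{sec:prelim}

We work in the model of~\cite{li2026cycle}, writing $T$ for its $T_o$ and $\eta$ for its null vector. Let:
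\begin{itemize}
\item $H\in\R^{m\times n}$ be a fixed matrix of rank $r$, with $1\le r<m$.
\item $\eta\in\R^m$ be a fixed unit vector with $H^\top\eta=0$.
\item $x_t\sim\mathcal N(0,I_n)$ and $w_t\sim\mathcal N(0,I_m)$, for $t=0,\dots,T$, be mutually independent states and noise vectors.
\item $\bar z_t=Hx_t$ and $z_t=\bar z_t+\sigma w_t$ be the clean and noisy measurements, where $\sigma>0$.
\item $t=1,\dots,T$ index the training samples, and $t=0$ index the test sample.
\end{itemize}
We assume $T\ge r+2$ throughout. The proof in~\cite{li2026cycle} assumes $r=n-1$, as holds for a connected grid, and $T>n$. This is a special case.

Each $\bar z_t$ has a density on $\Col(H)$, so it almost surely avoids any given proper subspace. Hence any $r$ clean samples span $\Col(H)$ almost surely.

For an estimator $\hat\eta$ that is independent of the test sample, the expected generalization error is
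\begin{equation}
\Eg(\hat\eta)=\EXP\,(z_0^\top\hat\eta)^2 .
\end{equation}
Averaging over a larger i.i.d.\ test set gives the same value.

The detector minimizes $\sum_{t=1}^T(z_t^\top\hat\eta)^2$ over unit vectors. With $\hat\eta=\eta+\epsilon$, the residual $z_t^\top\hat\eta$ equals $\rho_t+\sigma w_t^\top\epsilon$, where
\begin{equation}
\label{eq:rho}
\rho_t=\bar z_t^\top\epsilon+\xi_t,\qquad \xi_t=\sigma w_t^\top\eta .
\end{equation}
In~\cite{li2026cycle}, ``first order'' means that the products $\sigma w_t^\top\epsilon$ and $\epsilon^\top\epsilon$ are discarded. The quantity to be computed is therefore the following.

\begin{definition}[First-Order Generalization Error]
\label{def:first}
Let $\epsilon$ minimize $\sum_{t=1}^T\rho_t^2$ subject to $\eta^\top\epsilon=0$. The first-order generalization error is $\Ef=\EXP\,\rho_0^2$.
\end{definition}

The $\rho_t$ depend only on the component of $\epsilon$ in $\Col(H)$, and this component is orthogonal to $\eta$. Thus we may take $\epsilon\in\Col(H)$, and the constraint is inactive. Setting the gradient to zero gives
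\begin{equation}
\label{eq:normal}
\sum\nolimits_{t=1}^T\rho_t\bar z_t=0 .
\end{equation}

\section{Generalization Error via Sample-Space Projection}
\label{sec:main}

\subsection{Elimination of the Estimation Error}

Collect all clean samples, including the test sample, in
\begin{equation}
A=[\bar z_0,\bar z_1,\dots,\bar z_T]\in\R^{m\times(T+1)} .
\end{equation}
Then \eqref{eq:rho} reads $\rho=A^\top\epsilon+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I_{T+1})$ is independent of $A$. The inner product of $\rho$ with any vector of $\Null(A)$ is free of $\epsilon$. We choose
\begin{equation}
q=Pe_0,
\end{equation}
where $P$ is the orthogonal projector of $\R^{T+1}$ onto $\Null(A)$ and $e_0$ is the coordinate vector of the test sample.

\begin{prop}[Test Residual Identity]
\label{prop:residual}
The first-order test residual satisfies
\begin{equation}
\label{eq:identity}
\|q\|^2\rho_0=q^\top\xi .
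\end{equation}
\end{prop}
Appendix~\ref{app:residual} gives the proof.

\subsection{First-Order Generalization Error}

Given $A$, identity \eqref{eq:identity} makes $\rho_0$ a centered Gaussian variable of variance $\sigma^2/\|q\|^2$. The mean of this scalar follows from rotational symmetry.

\begin{theorem}[First-Order Generalization Error]
\label{thm:main}
For every $T\ge r+2$,
\begin{equation}
\label{eq:main}
\boxed{\Ef=\sigma^2\Big(1+\frac{r}{T-r-1}\Big)}
\end{equation}
In particular, if $r=n-1$ and $T>n$, then $\Ef=\sigma^2\big(1+\mathrm{rank}(H)/(T-n)\big)$, which is Theorem~1 of~\cite{li2026cycle}.
\end{theorem}
Appendix~\ref{app:main} gives the proof.

The original derivation also estimates the effect of keeping the product $\sigma w_0^\top\epsilon$ in the test residual. This estimate follows from Theorem~\ref{thm:main} without a covariance calculation.

\begin{corollary}[Size of the Discarded Test Term]
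\label{cor:remainder}
Let $s_1$ and $s_r$ be the largest and smallest nonzero singular values of $H$, and let $\kappa=r/(T-r-1)$. For the minimizer $\epsilon\in\Col(H)$ of Definition~\ref{def:first},
\begin{equation}
\frac{\kappa\sigma^4}{s_1^2}\le \Eg(\eta+\epsilon)-\Ef\le\frac{\kappa\sigma^4}{s_r^2}.
\end{equation}
\end{corollary}
Appendix~\ref{app:remainder} gives the proof. For fixed $H$ the remainder has order $\sigma^4/T$, as in the intermediate steps of the proof in~\cite{li2026cycle}. The last display of that proof carries a further factor $1/T$, which the lower bound rules out.

\subsection{Extension to the Exact Estimator}

Theorem~\ref{thm:main}, like its source, concerns the linearized problem. The vector $q$ also justifies the linearization.

Let $Z=[z_1,\dots,z_T]$. Let $\hat U$ be the estimated null space, spanned by orthonormal eigenvectors of $ZZ^\top$ for its $m-r$ smallest eigenvalues. Let $\hat\eta$ be a unit vector of $\hat U$ nearest to $\eta$, with any ties broken measurably. When $m-r=1$, as for a single cycle, $\hat\eta$ is the smallest eigenvector used by the detector, up to an irrelevant sign.

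\begin{theorem}[Small-Noise Limit of the Exact Error]
\label{thm:exact}
For fixed $H$ and $T\ge r+2$,
\begin{equation}
\lim_{\sigma\to0}\frac{\Eg(\hat\eta)}{\sigma^2}=1+\frac{r}{T-r-1}.
\end{equation}
\end{theorem}
Appendix~\ref{app:exact} gives the proof, which needs no series expansion and no assumption on remainders.

\subsection{Optimal Cycle Basis}

Now let $H$ be the branch-flow Jacobian of a connected grid, and let $T>n$. The rows of $H$ on a cycle $c$ are nonzero multiples of the incidence rows of that cycle, so they have rank $|c|-1$. Since $|c|\le n<T$, Theorem~\ref{thm:main} applies to them. A cycle basis $\mathcal C$ therefore has total first-order error
\begin{equation}
\label{eq:total}
\sum_{c\in\mathcal C}\sigma^2\Big(1+\frac{|c|-1}{T-|c|}\Big)
=\sigma^2\sum_{c\in\mathcal C}\frac{T-1}{T-|c|}.
\end{equation}

An MCB minimizes $\sum_c|c|$. In~\cite{li2026cycle}, its optimality is inferred from the fact that each term of \eqref{eq:total} increases with $|c|$. The terms are nonlinear in $|c|$, so one more step is needed. That step is the matroid exchange argument~\cite{gale1968}; see~\cite{chickering1995} for the related fact that an MCB minimizes the longest cycle.

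\begin{corollary}[Optimality of the MCB]
\label{cor:mcb}
A cycle basis minimizes \eqref{eq:total} if and only if it is an MCB. For all sufficiently small $\sigma$, every cycle basis that minimizes the total error of the exact estimators is an MCB.
\end{corollary}
Appendix~\ref{app:mcb} gives the proof.

\section{Comparison with Existing Proofs}
\label{sec:compare}

Table~\ref{tab:compare} lists the steps in each route to \eqref{eq:main}. The Wishart and leverage routes leave the Gaussian calculation to a cited result. The Schur route can be made self-contained, but it keeps the closed-form estimator, its covariance, and the reduction to full-rank coordinates. It then adds a block inversion formula.

The present proof replaces these four steps with Proposition~\ref{prop:residual} and one rotation. Since it uses only $\Null(A)$, the rank deficiency of $H$ needs no separate treatment. The only integral is one-dimensional, and it is evaluated in the proof.

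\begin{table}[ht]
\centering
\caption{Steps used to reach \eqref{eq:main} by the Wishart route~\cite{li2026cycle}, its Schur complement variant, the leverage route~\cite{mourtada2019}, and this paper.}
\label{tab:compare}
\scriptsize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lcccc@{}}
\toprule
\textbf{Step} & \textbf{Wishart} & \textbf{Schur} & \textbf{Leverage} & \textbf{Here}\\
\midrule
Closed form of the estimator & yes & yes & yes & no\\
Covariance and trace & yes & yes & yes & no\\
Reduction to full rank & yes & yes & yes & no\\
Block or rank-one inversion & no & yes & yes & no\\
Quoted Wishart-type moment & yes & no & yes & no\\
Inner product with $q$ & no & no & no & yes\\
Rotation of the samples & no & no & no & yes\\
Scalar chi-squared moments & no & yes & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future work}
\label{sec:conclusion}

The first-order generalization error of a learned null vector can be found without computing the vector. It equals $\sigma^2\EXP\|q\|^{-2}$, where $q$ is the projection of the test coordinate onto the linear relations among the clean samples. Rotational symmetry then gives the formula of~\cite{li2026cycle}. The same projection controls the exact estimator at small noise.

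Theorem~\ref{thm:exact} gives no rate of convergence. A quantitative version would show up to what noise level the MCB remains optimal for a given grid.

\begin{thebibliography}{99}

\bibitem{li2026cycle}
X.~Li, C.~Xiao, J.~Cohen, A.~Elyashar, Y.~Weng, and R.~Puzis, ``Cycle-space informed detection of autoencoded blind false data injection attacks on power systems,'' arXiv:2605.28912, 2026.

\bibitem{li2026compact}
X.~Li, J.~Cohen, and R.~Puzis, ``Compact and infinite-order error analysis for null-space SVD estimation,'' arXiv:2608.30374, 2026.

\bibitem{breiman1983}
L.~Breiman and D.~Freedman, ``How many variables should be entered in a regression equation?'' \emph{J. Amer. Statist. Assoc.}, vol.~78, no.~381, pp.~131--136, 1983.

\bibitem{rosset2017}
S.~Rosset and R.~J. Tibshirani, ``From fixed-X to random-X regression: Bias-variance decompositions, covariance penalties, and prediction error estimation,'' arXiv:1704.08160, 2017.

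\bibitem{duraisamy2021}
K.~Duraisamy, ``\,`Basic' generalization error bounds for least squares regression with well-specified models,'' arXiv:2109.09647, 2021.

\bibitem{yang2026}
Y.~Yang, ``When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective,'' arXiv:2611.40805, 2026.

\bibitem{mourtada2019}
J.~Mourtada, ``Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices,'' arXiv:1912.10754, version of March 2020.

\bibitem{allen1974}
D.~M. Allen, ``The relationship between variable selection and data augmentation and a method for prediction,'' \emph{Technometrics}, vol.~16, pp.~125--127, 1974.

\bibitem{salkever1976}
D.~S. Salkever, ``The use of dummy variables to compute predictions, prediction errors, and confidence intervals,'' \emph{J. Econometrics}, vol.~4, pp.~393--397, 1976.

\bibitem{hotelling1931}
H.~Hotelling, ``The generalization of Student's ratio,'' \emph{Ann. Math. Statist.}, vol.~2, pp.~360--378, 1931.

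\bibitem{gale1968}
D.~Gale, ``Optimal assignments in an ordered set: An application of matroid theory,'' \emph{J. Combin. Theory}, vol.~4, pp.~176--180, 1968.

\bibitem{chickering1995}
D.~M. Chickering, D.~Geiger, and D.~Heckerman, ``On finding a cycle basis with a shortest maximal cycle,'' \emph{Inform. Process. Lett.}, vol.~54, pp.~55--58, 1995.

\end{thebibliography}

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection{Test Residual Identity}
\label{app:residual}

\begin{proof}[Proof of Proposition~\ref{prop:residual}]
Equation \eqref{eq:normal} says that $\rho-\rho_0e_0$ lies in $\Null(A)$, so $P$ fixes it. Hence
\begin{equation}
q^\top(\rho-\rho_0e_0)=e_0^\top(\rho-\rho_0e_0)=0 .
\end{equation}
On the left, $q^\top\rho=q^\top\xi$ because $Aq=0$, and $q^\top e_0=\|q\|^2$ because $P$ is an orthogonal projector.
\end{proof}

\subsection{First-Order Generalization Error}
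\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rows of $[x_0,\dots,x_T]$ are independent standard Gaussian vectors. So for any fixed orthogonal matrix $Q$, the matrix $AQ$ has the law of $A$, and its null-space projector $Q^\top PQ$ has the law of $P$. Thus $\|Pv\|$ has the same law for every unit vector $v$. It follows that $\|q\|$ has the law of $\|Pg\|/\|g\|$, where $g\sim\mathcal N(0,I_{T+1})$ is independent of $A$.

Almost surely, $P$ has rank $d=T+1-r\ge3$. Given $P$, the variables $\|Pg\|^2$ and $\|g-Pg\|^2$ are independent, with laws $\chi^2_d$ and $\chi^2_r$. In particular, $q\ne0$ almost surely. We divide \eqref{eq:identity} by $\|q\|^2$, square, and average first over $\xi$:
\begin{align}
\frac{\EXP\,\rho_0^2}{\sigma^2}
=\EXP\frac1{\|q\|^2}
&=\EXP\Big[1+\frac{\|g-Pg\|^2}{\|Pg\|^2}\Big]\notag\\
&=1+\frac{r}{d-2}.
\label{eq:mean}
\end{align}
The last step uses $\EXP\chi_r^2=r$ and, by one integration by parts,
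\begin{equation*}
\EXP\frac1{\chi_d^2}
=\frac{\int_0^\infty s^{d-3}e^{-s^2/2}\,\mathrm ds}{\int_0^\infty s^{d-1}e^{-s^2/2}\,\mathrm ds}
=\frac1{d-2}.
\end{equation*}
Since $d-2=T-r-1$, this proves \eqref{eq:main}.
\end{proof}

\subsection{Size of the Discarded Test Term}
\label{app:remainder}

\begin{proof}[Proof of Corollary~\ref{cor:remainder}]
Condition on the training states and noise. The second moment of $\rho_0$ is $\|H^\top\epsilon\|^2+\sigma^2$. Since $\eta^\top\epsilon=0$, that of $z_0^\top(\eta+\epsilon)$ is $\|H^\top\epsilon\|^2+\sigma^2(1+\|\epsilon\|^2)$. So the difference to be bounded is $\sigma^2\EXP\|\epsilon\|^2$, and Theorem~\ref{thm:main} gives $\EXP\|H^\top\epsilon\|^2=\kappa\sigma^2$. Finally, $s_r\|\epsilon\|\le\|H^\top\epsilon\|\le s_1\|\epsilon\|$ because $\epsilon\in\Col(H)$.
\end{proof}

\subsection{Small-Noise Limit of the Exact Error}
\label{app:exact}

The eigenvalue bound at the start of this proof is used in~\cite[Prop.~4]{li2026compact} to control the training error. The vector $q$ transfers that control to the test error.

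\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $\bar Z=[\bar z_1,\dots,\bar z_T]$ and $W=[w_0,\dots,w_T]$. Let $M$ be the spectral norm of $W$, so that $\|Z-\bar Z\|\le\sigma M$. Almost surely, $\bar Z$ has rank $r$ and $q\neq0$. Fix such a realization of all $x_t$ and $w_t$, and let $\sigma\to0$.

On the $(m-r)$-dimensional space $\Null(H^\top)$ we have $\|Z^\top v\|\le\sigma M\|v\|$. By the min--max principle, the $m-r$ smallest eigenvalues of $ZZ^\top$ are at most $\sigma^2M^2$. Hence every unit vector $v\in\hat U$ satisfies
\begin{equation}
\label{eq:bounds}
\|Z^\top v\|\le\sigma M,\qquad \|ZZ^\top v\|\le\sigma^2M^2 .
\end{equation}
The first bound gives $\|\bar Z^\top v\|\le2\sigma M$. So every limit point of $\hat U$ lies in $\Null(\bar Z^\top)=\Null(H^\top)$, and equals it by dimension. By compactness $\hat U\to\Null(H^\top)$, and therefore $\hat\eta\to\eta$.

Let $y=A^\top\hat\eta/\sigma+W^\top\hat\eta$, whose entries are $y_t=z_t^\top\hat\eta/\sigma$. Let $u=y-y_0e_0$. Taking the inner product with $q$, as in Appendix~\ref{app:residual}, gives
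\begin{equation}
\label{eq:exact}
\|q\|^2y_0=q^\top W^\top\hat\eta-q^\top u .
\end{equation}
By \eqref{eq:bounds} and $\|Z-\bar Z\|\le\sigma M$,
\begin{equation}
\|u\|\le M,\qquad
\|Au\|=\frac{\|\bar ZZ^\top\hat\eta\|}{\sigma}\le2\sigma M^2 .
\end{equation}
Since $A$ is fixed, $u-Pu\to0$. Together with $e_0^\top u=0$, this gives $q^\top u=e_0^\top(Pu-u)\to0$. Thus \eqref{eq:exact} yields
\begin{equation}
y_0\to\frac{q^\top W^\top\eta}{\|q\|^2},
\qquad
y_0^2\le\frac{4M^2}{\|q\|^2}\quad\text{for all }\sigma>0 .
\end{equation}
The bound is integrable by \eqref{eq:mean}, because $M$ is independent of $q$ and $\EXP M^2\le m(T+1)$. Also, $W^\top\eta$ is standard Gaussian and independent of $q$. Dominated convergence now gives
\begin{equation}
\Eg(\hat\eta)/\sigma^2=\EXP\,y_0^2\to\EXP\|q\|^{-2},
\end{equation}
and \eqref{eq:mean} evaluates the limit.
\end{proof}

\subsection{Optimality of the Minimum Cycle Basis}
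\label{app:mcb}

\begin{proof}[Proof of Corollary~\ref{cor:mcb}]
The argument is the same whether independence of cycles is taken over $\R$ or over $\mathbb F_2$. Let $b_1,\dots,b_k$ be an MCB and $c_1,\dots,c_k$ any cycle basis, both sorted by nondecreasing length.

Suppose that $|c_i|<|b_i|$ for some $i$. One of the independent cycles $c_1,\dots,c_i$, say $c$, lies outside the span of $b_1,\dots,b_{i-1}$. Its expansion in the MCB therefore involves some $b_j$ with $j\ge i$. Replacing $b_j$ by $c$ gives a basis of smaller total length, since $|c|\le|c_i|<|b_i|\le|b_j|$. This is a contradiction.

Hence $|b_i|\le|c_i|$ for all $i$, with equality throughout exactly when $c_1,\dots,c_k$ is also an MCB. The terms of \eqref{eq:total} are strictly increasing in the cycle length, which proves the first claim. The second follows by applying Theorem~\ref{thm:exact} to each cycle, because there are only finitely many cycle bases.
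\end{proof}

\end{document}
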